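# Robust Mean-Field Control over Sparse Networks: A Half-Integer Law for the Attenuation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust linear-quadratic mean-field control, each of $N$ cooperating agents is told the exact population average at every step. We ask how much robustness is lost when each agent can instead listen to only $d$ agents per step. We determine the order of the loss for every finite-horizon model, with no nondegeneracy assumption. Either a degree independent of $N$ attains exactly the centralized noise attenuation level, or in large populations the loss is $\Theta(d^{-\kappa^*})$, where $\kappa^*\in\{\frac12,1,\frac32,\dots\}$. The exponent is determined by a single-agent game in which some disturbances are seen late and some controls are chosen early. Every positive multiple of $\frac12$ occurs in a scalar time-invariant model. A linear gossip controller attains the upper bound. The lower bound holds for all networks, all nonlinear policies and messages of unlimited size.

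## 1 Introduction

Large teams of cooperating agents face both modeled noise and disturbances for which no model is available. Zaman et al. (2024) formulate this as a Linear-Quadratic (LQ) problem with mean-field coupling. They measure robustness by the *noise attenuation level*, the worst-case gain from noise to cost, and their controller uses each agent's own state and the average state of the population.

In a large system that average must itself be computed through a network. Without an adversary or common noise, it is nearly deterministic and can be predicted offline. An adversary, however, can move the average. It can also move an agent's neighbors so that the average only appears to have moved. This raises the question studied here: *what attenuation level can be reached if each agent listens to only $d$ agents per step?*

Since an average of $d$ samples has variance of order $1/d$, one might expect a loss of order $1/d$. We show that the loss can be of order $d^{-1/2}$, of order $d^{-k/2}$ for any other positive integer $k$, or exactly zero at bounded degree. Nothing else occurs. The reason is that the underlying zero-sum game is singular at the minimum attenuation level, and its singular directions determine how accurate the average must be.

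Section 2 formulates the problem. Section 3 isolates the singular directions (Theorem 1), defines the exponent and states the classification (Theorem 2). Section 4 gives a controller that attains the optimal order (Theorem 3) and the matching lower bound (Theorem 4). Section 5 computes examples. Proofs are in the Supplementary Materials.

**Literature Review:** We use the game-theoretic approach to disturbance attenuation of Başar and Bernhard (2008). When the mean-field is shared, LQ problems split into a deviation part and a mean part. This was shown for finite teams by Arabneydi and Mahajan (2015), for minimax teams by Baharloo et al. (2020), and for zero-sum mean-field type games by Carmona et al. (2021). Baharloo et al. also give approximate saddle points under intermittent sharing. Khatana et al. (2025) show that decentralized $H_\infty$ control is asymptotically optimal, among diagonally dominant designs, for dynamically decoupled agents penalized for deviating from their average.

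Parise et al. (2015) and Benjamin and Abate (2025) estimate the mean-field through a network. Anand et al. (2024) obtain an optimality gap $\tilde O(k^{-1/2})$ from $k$ sampled agents. These works do not treat worst-case attenuation.

Distributed $H_\infty$ synthesis is convex under quadratic invariance (Rotkowitz and Lall, 2006; Matni, 2014). That condition generally fails here, because the mean-field coupling reaches every agent in one step and so outruns the messages. We know of no earlier determination of the loss in attenuation as a function of the degree.

Our proofs borrow several ideas. Letting the disturbance choose the observations, and testing a minimax team against Gaussian inputs, come from robust team theory (Gattami et al., 2012; Gattami, 2012). Ramanujan graphs were used for averaging by Kar et al. (2006). We also use the Cramér–Rao argument and the variance drop inequality (Madiman and Barron, 2007).

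## 2 Formulation

For an array $X=(X^i)_{i\in[N]}$ write
$$\bar X=\tfrac1N\sum_i X^i,\qquad (\Pi X)^i=X^i-\bar X,\qquad \|X\|^2=\tfrac1N\sum_i|X^i|^2=\|\Pi X\|^2+|\bar X|^2 .$$
A symbol without a time index stacks all times, and $|x|_Q^2=x^\top Qx$.

There are $N\ge2$ agents and the horizon is $T\geq2$. Agent $i$ has state $x^i_t\in\mathbb R^m$ and control $u^i_t\in\mathbb R^p$, and
$$x^i_{t+1}=A_tx^i_t+\bar A_t\bar x_t+B_tu^i_t+\bar B_t\bar u_t+v^i_t+\bar v_t+w^i_t,\qquad 0\le t<T. \tag{1}$$
The stochastic noise $w^i_t$ is the sum of an individual and a common centered Gaussian vector, independent over time. Either may be zero. The non-stochastic disturbance $v_t$ is any square-integrable function of $w_{<t}$ and of independent auxiliary randomness. For given $Q_t,\bar Q_t\succ0$, the performance and noise indices are
$$J=\mathbb E\sum_{t=1}^T\Big[\tfrac1N\sum_i|x^i_t-\bar x_t|^2_{Q_t}+|\bar x_t|^2_{\bar Q_t}\Big]+\mathbb E\|u\|^2,\qquad \varpi=\mathbb E\|v\|^2+\mathbb E\|w\|^2. \tag{2}$$
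A level $\gamma$ is *viable* for a policy if $J\le\gamma^2\varpi$ for every disturbance.

This is the model of Zaman et al. (2024) with two conventions from $H_\infty$ control: the system starts at rest ($x_0=0$, $u_0=0$), and the disturbance may use the whole past. Constants $C$ depend only on $T$ and the matrices in (1)–(2), and may change from line to line.

**Information structure:** A *network of degree $d$* is a family of sets $\mathcal N^i_t\subseteq[N]$, fixed in advance, with $i\in\mathcal N^i_t$ and $|\mathcal N^i_t|\le d$. It may be directed and time-varying. At time $t$, agent $i$ learns everything that its neighbors know:
$$I^i_0=\emptyset,\qquad I^i_t=\bigcup_{j\in\mathcal N^i_t}\big(I^j_{t-1}\cup\{x^j_t\}\big).$$
A policy makes each $u^i_t$ a Borel function of $I^i_t$. Let $\gamma_{N,d}$ be the infimum of viable levels over all networks of degree $d$ and all policies.

Define the *innovations* $e^i_t=x^i_{t+1}-A_tx^i_t-B_tu^i_t$ and the sets
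$$\mathcal C^i_{t,t}=\{i\},\qquad \mathcal C^i_{s,t}=\bigcup_{j\in\mathcal C^i_{s+1,t}}\mathcal N^j_{s+1}.$$
These sets grow as $s$ decreases or $t$ increases, and $|\mathcal C^i_{s,t}|\le d^{t-s}$. For a fixed policy, $x^j_t$ is a function of $(I^j_{t-1},e^j_{t-1})$. By induction,
$$I^i_t\ \text{ is a function of }\ \{e^j_s:\ s<t,\ j\in\mathcal C^i_{s,t}\}. \tag{3}$$

## 3 Robust Mean-Field Control at the Minimum Attenuation Level

A *path* is a single-agent sequence $(x_1,\dots,x_T,u_1,\dots,u_{T-1})$, with $x_0=0$ and $u_0=0$. Put $\tilde A_t=A_t+\bar A_t$ and $\tilde B_t=B_t+\bar B_t$. On paths define
$$e_t=x_{t+1}-A_tx_t-B_tu_t,\qquad r_t=\tfrac12(x_{t+1}-\tilde A_tx_t-\tilde B_tu_t),$$
$$q=\sum_t|x_t|^2_{Q_t}+|u|^2,\qquad \bar q=\sum_t|x_t|^2_{\bar Q_t}+|u|^2,$$
$$Y_\gamma=q-\gamma^2|e|^2,\qquad Z_\gamma=\bar q-\gamma^2|r|^2 .$$

The total disturbance is $\tilde v=v+\Pi w+\bar w/2$. The deviation paths $(\Pi x,\Pi u)$ have $e=\Pi\tilde v$, and for the mean path $r$ is the average of $\tilde v$. Let $\mathcal Y_\gamma$ be the average of $Y_\gamma$ over the $N$ deviation paths. Then
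$$J-\gamma^2\mathbb E\|\tilde v\|^2=\mathbb E[\mathcal Y_\gamma+Z_\gamma(\bar x,\bar u)],\qquad \mathbb E\|\tilde v\|^2\le\varpi\le\mathbb E\|\tilde v\|^2+\mathbb E\|w\|^2. \tag{4}$$

Let $\gamma_y$ be the infimum of the $\gamma$ for which some causal linear feedback law gives $Y_\gamma\le0$ on all its paths. Define $\gamma_z$ in the same way from $Z_\gamma$. Set
$$\gamma_*=\max(\gamma_y,\gamma_z),\qquad h=\gamma_*^2,$$
and write $Y,\mathcal Y,Z$ for the forms at level $\gamma_*$.

**The singular Riccati recursion:** At level $\gamma_*$ the usual condition $\gamma^2I-M_t\succ0$ may fail, so we use a constrained recursion. Start from $M_T=Q_T$. Let $S_t=hI-M_{t+1}$, with pseudoinverse $S_t^+$, and let $E_t$ be the orthogonal projection onto $\ker S_t$. Put $P_t=M_{t+1}+M_{t+1}S_t^+M_{t+1}$. For $t\ge1$ define
$$|x|^2_{M_t}=|x|^2_{Q_t}+\min_u\big\{|u|^2+|A_tx+B_tu|^2_{P_t}:\ E_t(A_tx+B_tu)=0\big\}, \tag{5}$$
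and write the minimizer as $-K_tx$. On a path, let $f_t=u_t+K_tx_t$, and let $\ell_t$ be the orthogonal projection of $f_t$ onto the range of $B_t^\top E_t$.

**Theorem 1.**

(a) *The recursion (5) is well defined and $S_t\succeq0$. If $\gamma_*>\gamma_y$, then every $S_t\succ0$.*

(b) *There is a linear change of variables $e\mapsto\zeta=(n_t,c_t)_{0\le t<T}$, causal with causal inverse, with $n_t\in\operatorname{ran}S_t$ and $c_t\in\ker S_t$, such that*
$$Y=-|n|^2+2\langle n,\Theta f\rangle+2\sum_{t\ge1}\langle c_t,B_t\ell_t\rangle+H(f). \tag{6}$$
*Here $\Theta$ is a matrix and $H$ is a positive definite quadratic form.*

(c) *The level $\gamma_*$ is viable when each agent knows $(x^i_t,\bar x_t)$. No smaller level is viable for any causal policy, even a centralized one.*

Part (c) is the classical theory applied to the two parts of (4). The new element in (6) is the term that pairs $c$ with $\ell$. The disturbance pays nothing for $c$, so the controller must keep $\ell$ at zero.

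**The communication exponent:** The pair $(\zeta,f)$ is a system of linear coordinates on paths. Choose orthonormal bases adapted to the splittings above. Call the scalar coordinates $\zeta_b$ *inputs* and the scalar coordinates $f_a$ *outputs*. The coordinates of $c$ and of $\ell$ are *critical*. Put $\chi=1$ for a critical coordinate and $\chi=0$ otherwise.

**Definition.** Let $\kappa\ge0$. A map from inputs to outputs is *$\kappa$-causal* if each output $a$, at time $t$, depends only on inputs $b$ at times $s$ with
$$t-s>\kappa(\chi_a+\chi_b). \tag{7}$$
The number $\kappa$ is *feasible* if some linear $\kappa$-causal map $\Lambda$ has $Z(\zeta,\Lambda\zeta)\le0$ for all $\zeta$. The *communication exponent* $\kappa^*$ is the least infeasible $\kappa$, or $\infty$ if there is none.

Feasibility thus asks whether the *mean* can still be controlled at level $\gamma_*$ under two handicaps inherited from the *deviations*. Critical inputs are seen $\kappa$ steps late, and critical outputs are chosen $\kappa$ steps early. This single-agent question is decided by completing squares, as in the proof of Lemma 1 below.

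The value $\kappa=0$ is feasible. Condition (7) is constant on each interval $[j/2,(j+1)/2)$ and on $[T-1,\infty)$. Hence
$$\kappa^*\in\{\tfrac12,1,\tfrac32,\dots,T-1\}\cup\{\infty\}.$$

**Theorem 2.** *For every model there is a constant $C$, independent of $N$, $d$ and the noise covariances, with the following properties.*

(i) *If $\kappa^*=\infty$, then $\gamma_{N,d}=\gamma_*$ for all $d\ge C$ and all $N$.*

(ii) *If $\kappa^*<\infty$, then for all $d\geq1$ and $N\ge Cd^{T-1}$,*
$$C^{-1}d^{-\kappa^*}\le\gamma_{N,d}^2-\gamma_*^2\le C\,d^{-\kappa^*}.$$
*The upper bound holds for every $N$.*

Theorem 2 follows from Theorem 1(c) and Theorems 3 and 4 below. Two special cases can be read off directly.

- If $\gamma_z>\gamma_y$, there are no critical coordinates, so $\kappa^*=\infty$. When the mean is the harder part to control, bounded degree loses nothing.
- If only one $S_t$ is singular, no critical output comes later than a critical input. Then $\kappa^*$ is an integer or $\infty$.

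## 4 Communication for Robust Mean-Field Control

**The network:** Marcus et al. (2015, Theorem 1.1) prove that for every $N$ and every $k\ge3$, some sum of $k$ permutation matrices of size $N$ has norm at most $2\sqrt{k-1}$ on vectors of mean zero. For $d\ge4$, take $k=d-1$ and divide the sum by $k$. This gives a doubly stochastic matrix $W$ with
$$\|W\Pi\|\le\rho:=2/\sqrt d .$$
Agent $i$ listens to itself and to the agents $j$ with $W_{ij}>0$.

**The gossip controller:** Fix a map $\Lambda$ witnessing that $\kappa^*-\frac12$ is feasible. If $\kappa^*=\infty$, use a witness for $\kappa=T$.

> **Algorithm 1: Robust gossip control (agent $i$)**
>
> For $t=1,\dots,T-1$:
> 1. Compute $\zeta^i_{t-1}$ from the agent's own innovations, and set $\hat\zeta^i_{t-1}\leftarrow\zeta^i_{t-1}$.
> 2. For every $s<t$, update $\hat\zeta^i_s\leftarrow\sum_jW_{ij}\hat\zeta^j_s$.
> 3. Apply $u^i_t=-K_tx^i_t+\Lambda_t(\hat\zeta^i_0,\dots,\hat\zeta^i_{t-1})$.

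**Theorem 3.** *Let $d\ge C$. If $\kappa^*=\infty$, then $\gamma_*$ is viable for Algorithm 1. If $\kappa^*<\infty$, then $(\gamma_*^2+Cd^{-\kappa^*})^{1/2}$ is viable.*

For the finitely many smaller $d$, the upper bound in Theorem 2(ii) follows from the policy $u=0$, whose level is bounded independently of $N$.

The exponent has a simple interpretation. At level $\gamma^2=h+\eta$, the disturbance can afford critical inputs of size $\eta^{-1/2}$, and the agents must agree on critical outputs to within $\eta^{1/2}$. One round of gossip gains a factor of order $d^{-1/2}$. When $\eta=d^{-\kappa}$, each of the two requirements therefore takes $\kappa$ rounds.

**Lower bound:** The next result shows that nonlinear policies, unequal roles and signaling through the mean-field cannot improve the order.

**Theorem 4.** *Let $\kappa^*<\infty$. Suppose the agents are partitioned into $N'\ge Cd^{T-1}$ groups of equal size, and at each time the members of each group together listen to at most $d$ groups. Then every viable level of every policy satisfies*
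$$\gamma^2\ge\gamma_*^2+C^{-1}d^{-\kappa^*}.$$

Groups of size one give the lower bound in Theorem 2. Larger groups show that the shape of the network matters. Consider a ring on which each agent listens to everyone within distance $R$, where $N/R$ is a large integer. Groups of $R$ consecutive agents satisfy the hypothesis with $d=3$. The loss on the ring is therefore bounded below by a positive constant, however large $R$ is.

## 5 Examples

Both families below are scalar, and $k\ge1$ is an integer.

**Every positive multiple of $\frac12$ occurs:** Take $T\ge k+1$ and the time-invariant model
$$A=0,\quad B=Q=1,\qquad \tilde A=3,\quad \tilde B=3^{k+1},\quad \bar Q=\tfrac12\,9^{-k}.$$
Here $\gamma_y=1$. For the mean, consider the law $u_t=-\frac23r_{t-k}$, with $r_s=0$ for $s<0$. It gives $x_t=2\sum_{j=0}^{k-1}3^jr_{t-1-j}$, so $|x|\le3^k|r|$ and $\bar q\le(\frac12+\frac49)|r|^2$. Thus $\gamma_z<1=\gamma_*$.

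Recursion (5) gives $S_t=0$ and $K_t=0$, so every coordinate is critical. A $\kappa$-causal map is then a feedback law whose state measurements are delayed by $\lfloor2\kappa\rfloor$ steps. The law above has delay $k-1$. With delay $k$ we have $u_1=\dots=u_k=0$, and the single pulse $r_0=1$ gives $\bar q\ge\bar Qx_{k+1}^2=2$. Hence $\kappa^*=k/2$, and the loss is $\Theta(d^{-k/2})$.

**Every integer occurs with one singular matrix:** Take $T=k+1$ and $A_t=\tilde A_t=\frac12$. Let $B_t=0$ for $t<k$, $B_k=1$, and $\tilde B_t=2B_t$. Set $Q_t=\frac14$ for $t<k$, $Q_k=\frac38$ and $Q_{k+1}=\frac12$, and then add $\frac12$ to $Q_1$. Let $\bar Q_t=Q_t/4$, so that $4Z_\gamma(x,u)=Y_\gamma(x,2u)$.

At level one, $M_1=1$ and $M_t=\frac12$ for $t\ge2$. So $\gamma_*=1$, only $c_0$ is critical, and the only nonzero gain is $K_k=\frac14$.

For $\kappa<k$, the law $u_k=-x_k/8$ with all other controls zero is $\kappa$-causal and gives $Z\le0$. For $\kappa=k$, the inputs $c_0\ne0$ and $n_1=\dots=n_{k-1}=0$ force $f=0$. Then $x_k=x_1\neq0$ and $u_k=-x_k/4$. Maximizing over $x_{k+1}$ gives $4Z=2(2u_k+x_k/4)^2>0$. Hence $\kappa^*=k$.

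## 6 Conclusion

We determined the order of the attenuation lost when mean-field sharing is replaced by communication of degree $d$. The loss either vanishes at bounded degree or decays as $d^{-\kappa^*}$, where $2\kappa^*$ is an integer given by a single-agent game. A linear gossip controller is optimal in order among all policies.

Our constants depend on the horizon, and the lower bound is proved for $N\ge Cd^{T-1}$ and networks fixed in advance. We leave open the infinite horizon, state-dependent networks, and learning $\Lambda$ from cost observations.

# Supplementary Materials

## Proof of Theorem 1

**Compactness.** Suppose a causal linear law has $Z_\gamma\le0$. Taking $r_s=0$ for $s\ge t$ gives $|u_t|\le\gamma|r_{<t}|$. Since $r_{<t}$ is a fixed linear function of $(e_{<t},u_{<t})$, induction bounds the map $e\mapsto u$, uniformly for bounded $\gamma$. The same holds for $Y_\gamma$. So the infima defining $\gamma_y$ and $\gamma_z$ are attained.

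**A one-step identity.** Write $p_t=A_tx_t+B_tu_t$. If $S_t\succeq0$, completing the square separately on $\operatorname{ran}S_t$ and $\ker S_t$ gives
$$|p_t+e_t|^2_{M_{t+1}}-h|e_t|^2=|p_t|^2_{P_t}-|e_t-S_t^+M_{t+1}p_t|^2_{S_t}+2h\langle E_te_t,p_t\rangle. \tag{8}$$
Suppose also that the constraint in (5) is feasible for every $x$. Then $E_tp_t=E_tB_tf_t$. The gradient of the objective in (5) at its minimizer is orthogonal to $\ker(E_tB_t)$. It therefore equals $2B_t^\top\Gamma_tx$ for a matrix $\Gamma_t$ with range in $\ker S_t$. With $R_t=I+B_t^\top P_tB_t$ we obtain
$$\begin{aligned}&|x_t|^2_{Q_t}+|u_t|^2-h|e_t|^2+|x_{t+1}|^2_{M_{t+1}}-|x_t|^2_{M_t}\\&\qquad=|f_t|^2_{R_t}-|e_t-S_t^+M_{t+1}p_t|^2_{S_t}+2\langle hE_te_t+\Gamma_tx_t,B_tf_t\rangle.\end{aligned} \tag{9}$$
This also holds at $t=0$, where $x_0$, $u_0$ and $f_0$ vanish.

**Part (a).** Fix a causal linear law with $Y\le0$, and suppose the recursion is defined for all $s>t$. At each such $s$, one can choose $e_s$ so that the last two terms of (9) vanish. Hence every history of the law satisfies
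$$0\ge\sum_{s\le t}\big(|x_s|^2_{Q_s}+|u_s|^2-h|e_s|^2\big)+|x_{t+1}|^2_{M_{t+1}}.$$
Taking $e_{<t}=0$ gives $S_t\succeq0$. Letting $e_t$ range over $\ker S_t$ in (8) gives $E_tp_t=0$. For $t\ge1$ the state $x_t$ is arbitrary, so the constraint in (5) is always feasible. This completes the backward induction.

If $S_t$ is singular, take $e_{<t}=0$ and $0\ne e_t\in\ker S_t$, and continue as above. This gives $Y\ge0$ with $e\neq0$ against every causal linear law, so $\gamma_y=\gamma_*$.

**Part (b).** Let $x^\circ$ be the state generated by $e$ when $f=0$. With $K_0=0$ and $\Gamma_0=0$, set
$$n_t=S_t^{1/2}\big(e_t-S_t^+M_{t+1}(A_t-B_tK_t)x^\circ_t\big),\qquad c_t=hE_te_t+\Gamma_tx_t^\circ .$$
The map $e\mapsto\zeta$ is block triangular with invertible diagonal blocks. Since $x-x^\circ$ is linear in $f$, summing (9) gives (6). At $e=0$ we have $H(f)=q$, so $H$ is positive definite.

**Part (c).** Apply (5) also to $(\tilde A,\tilde B,\bar Q,h/4)$, obtaining gains $L_t$. By (6), the policy $u^i_t=-K_t(x^i_t-\bar x_t)-L_t\bar x_t$ makes both forms in (4) nonpositive.

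For the converse we use a classical fact (Başar and Bernhard, 2008, Chapter 3). If $\gamma<\gamma_z$, then $Z_\gamma$ is unbounded above on the paths of every causal law, linear or not. The same holds for $Y_\gamma$ if $\gamma<\gamma_y$.

Let $\gamma$ be viable, and take $v^i=\nu$ for a deterministic sequence $\nu$. The path $\mathbb E(\bar x,\bar u)$ depends causally on $\nu$ and has $r=\nu$. By Jensen's inequality, $Z_\gamma\le\gamma^2\mathbb E\|w\|^2$ on this path. So $\gamma\ge\gamma_z$. For $\gamma\geq\gamma_y$, take $v^i=\xi^i\nu$ with scalars satisfying $\bar\xi=0$ and $\|\xi\|=1$, and use the path $\mathbb E\frac1N\sum_i\xi^i(x^i,u^i)$. $\square$

## Proof of Theorem 3

Under Algorithm 1,
$$f_a=\sum_b\Lambda_{ab}W^{t-s}\zeta_b,$$
where $t$ and $s$ are the times of $a$ and $b$. Since $W$ is doubly stochastic, $\bar f=\Lambda\bar\zeta$, so $Z\le0$ on the mean path. For the deviations,
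$$\|\Pi f_a\|\le\sum_b|\Lambda_{ab}|\,\rho^{t-s}\|\Pi\zeta_b\|. \tag{10}$$

**Case $\kappa^*=\infty$.** Only noncritical pairs occur in $\Lambda$. So $\ell=0$ and $\|\Pi f\|\le C\rho\|\Pi n\|$. By (6), $\mathcal Y\le-(1-C\rho)\|\Pi n\|^2\le0$ for large $d$. By (4), $\gamma_*$ is viable.

**Case $\kappa^*<\infty$.** Let $\theta\in(0,1]$ be a constant to be chosen, and put $\eta=\rho^{2\kappa^*}/\theta^2$. Take $d$ large enough that $\rho\le\theta$ and $\eta\le1$.

Suppose $\Lambda_{ab}\ne0$, and let $\chi=\chi_a+\chi_b$. The integer $t-s$ exceeds $(\kappa^*-\frac12)\chi$. Since $2\kappa^*$ is an integer, $t-s\ge\max(1,\kappa^*\chi)$. Therefore $\rho^{t-s}\le\theta\eta^{\chi/2}$. With $\Delta=\|\Pi n\|^2+\eta\|\Pi c\|^2$, inequality (10) gives
$$\|\Pi f\|^2+\eta^{-1}\|\Pi\ell\|^2\le C\theta^2\Delta .$$
Substituting in (6) gives $\mathcal Y\le-\|\Pi n\|^2+C\theta\Delta$. Choose $\theta$ with $C\theta\le1$. Then $\mathcal Y\le\eta\|\Pi c\|^2\le C\eta\|\tilde v\|^2$, and (4) yields $J\le(h+C\eta)\varpi$. $\square$

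## Proof of Theorem 4

Put $\kappa=\kappa^*\le T-1$. We show that a policy with too small a loss, once smoothed by Gaussian inputs, nearly solves the infeasible $\kappa$-causal problem. Two lemmas prepare the argument.

Give an output at time $t$ the *shifted time* $t-\kappa\chi_a$, and an input at time $s$ the shifted time $s+\kappa\chi_b$. Order all coordinates by shifted time, putting outputs first in ties. Then (7) says exactly that $b$ precedes $a$.

For each $f$ there is a unique input vector $Uf$ for which $r=0$. The map $U$ is linear, and its coordinates at time $s$ depend only on $f_{\le s}$. In particular, $(Uf)_b$ depends only on outputs that precede $b$.

**Lemma 1.** *There is $\varepsilon_0>0$ such that for every $C_0$ there is $R$ with the following property. Let $\Psi$ be any $\kappa$-causal map, possibly nonlinear, with $\Psi(0)=0$ and $|\Psi(\nu)|\le C_0(1+|\nu|)$. Then $Z(\nu,\Psi(\nu))\ge\varepsilon_0$ for some $|\nu|\le R$.*

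*Proof.* By the compactness shown above, there is $\varepsilon>0$ such that no linear $\kappa$-causal map makes $Z^\varepsilon=Z-\varepsilon|r|^2$ nonpositive.

List the coordinates as $\xi_1,\xi_2,\dots$ in shifted order. Complete squares backwards for as long as input pivots are negative and output pivots are positive. At stage $j$,
$$Z^\varepsilon=q_j(\xi_1,\dots,\xi_j)+\sum_{i>j}\pi_i\big(\xi_i-l_i(\xi_{<i})\big)^2,$$
with linear functions $l_i$. The next pivot $\pi_j$ is the coefficient of $\xi_j^2$ in $q_j$. If the procedure never stopped, setting each output $\xi_i=l_i$ would give a linear $\kappa$-causal map with $Z^\varepsilon\le0$. So it stops at some $j$.

Suppose $\xi_j$ is an output. Set $\xi_{<j}=0$ and $\xi_j=1$. Choose later outputs by $\xi_i=l_i$ and later inputs by $U$. Then $r=0$, so $0<\bar q=Z^\varepsilon\le\pi_j$, and the procedure would not have stopped. Hence $\xi_j$ is an input and $\pi_j\ge0$.

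Against $\Psi$, set the inputs before $j$ to zero, set $\xi_j=1$, and choose later inputs by $\xi_i=l_i$. The outputs before $j$ vanish, so $Z^\varepsilon\ge0$. This gives $Z\ge\varepsilon\bar q/(h+\varepsilon)$. The right side is at least some $\varepsilon_0>0$, because $\bar q$ is positive definite and $\xi_j=1$. Causality and the growth bound control each coordinate in turn, which gives $R$. $\square$

**Lemma 2.** *Let $\gamma=(h+\eta)^{1/2}$ be viable for a policy, where $0<\eta\le1$. For any disturbance put*
$$D=\mathbb E\|\Pi n\|^2+\eta\,\mathbb E\|\Pi c\|^2+\mathbb E\|w\|^2,\qquad X=\mathbb E|\bar\zeta|^2 .$$
*Then*
$$\mathbb E\|f\|^2+\eta^{-1}\mathbb E\|\Pi\ell\|^2\le C(D+X), \tag{11}$$
$$\mathbb EZ(\bar\zeta,\bar f)\le C\big(D+\sqrt{DX}+\eta X\big). \tag{12}$$

*Proof.* Let $\lambda_s=E_sB_s\Pi\ell_s$. Its norm is comparable to $\|\Pi\ell_s\|$, because $E_sB_s$ is injective on the range of $B_s^\top E_s$. By (4) and (6), for a constant $C_1$,
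$$\mathbb E[\mathcal Y_\gamma+Z_\gamma]\le C\,\mathbb E\|w\|^2, \tag{13}$$
$$\mathcal Y_\gamma\ge C_1^{-1}\|\Pi f\|^2-C_1\big(\|\Pi n\|^2+\eta\|\Pi c\|^2\big)+2\sum_s\langle\Pi c_s,\lambda_s\rangle. \tag{14}$$

Fix $t$ and change the disturbance at times $s\ge t$. This leaves $f_{\le t}$ unchanged. Set $\bar v_s=0$. Choose $\Pi v_s$ so that $\Pi n_s$ and $\Pi c_s$ have conditional mean zero given the past, except that $\Pi c_t$ has conditional mean $\lambda_t/(C_1\eta)$. The centered parts of these inputs are fixed linear functions of $w_s$.

For $s<t$, use $2|\langle\Pi c_s,\lambda_s\rangle|\le\eta\|\Pi c_s\|^2+\|\lambda_s\|^2/\eta$. Under the new disturbance, (14) gives
$$\mathbb E\mathcal Y_\gamma\ge C_1^{-1}\mathbb E\big[\|\Pi f_t\|^2+\eta^{-1}\|\lambda_t\|^2\big]-CD-\eta^{-1}\sum_{s<t}\mathbb E\|\lambda_s\|^2 .$$
On the mean path, $\bar q\ge|\bar u_t|^2$, and both $r_{<t}$ and $\bar x_t$ are linear in $(\bar\zeta_{<t},\bar f_{<t})$. Hence
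$$\mathbb EZ_\gamma\ge\tfrac12\mathbb E|\bar f_t|^2-C\Big(D+X+\sum_{s<t}\mathbb E|\bar f_s|^2\Big).$$
Adding these bounds and using (13) proves (11) by induction on $t$.

For the original disturbance, (13) and (14) give
$$\mathbb EZ=\mathbb EZ_\gamma+\eta\,\mathbb E|r|^2\le CD+2\big(\eta\,\mathbb E\|\Pi c\|^2\big)^{1/2}\big(\eta^{-1}\mathbb E\|\lambda\|^2\big)^{1/2}+C\eta\big(X+\mathbb E|\bar f|^2\big).$$
Now (12) follows from (11). $\square$

We turn to the theorem. Let $\sigma\in(0,\frac12)$, put $\eta=\sigma^4d^{-\kappa}$, and assume $N'\ge\sigma^{-4}d^{T-1}$. Suppose $(h+\eta)^{1/2}$ is viable for some policy. We derive a contradiction when $\sigma$ is below a constant that depends only on the model. Constants $C$ do not depend on $\sigma$.

Replacing the policy $u(\cdot)$ by $u(L\,\cdot)/L$ and the noise by $w/L$ preserves viability. So we may assume $\mathbb E\|w\|^2\le\sigma^2$.

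**Step 1: Smoothing.** Say that a group *reaches* agent $i$ if it meets $\mathcal C^i_{0,T-1}$. Each agent is reached by at most $d^{T-1}$ groups. A *hub* is a group that reaches more than $\sigma^2N$ agents. There are at most $d^{T-1}/\sigma^2\le\sigma^2N'$ hubs.

Call a square-integrable input vector $\mu$ *adapted* if its coordinates at time $s$ are functions of $w_{<s}$. Let $G_{k,b}$ be standard Gaussians, independent of each other and of $w$, indexed by groups $k$ and inputs $b$. For agent $i$ in group $k$, set
$$\zeta^{\circ,i}_b=\begin{cases}0&\text{if $k$ is a hub},\\ \mu_b+\sigma\eta^{-\chi_b/2}G_{k,b}&\text{otherwise}.\end{cases}$$
Let $e^\circ$ be the innovations corresponding to $\zeta^\circ$. The disturbance
$$\Pi v_t=\Pi e^\circ_t,\qquad 2\bar v_t=\bar e^\circ_t-\bar A_t\bar x_t-\bar B_t\bar u_t$$
produces $e=e^\circ+w$. It is square-integrable by induction, since viability applied to $v$ stopped at time $t$ shows that $u_t$ is square-integrable.

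Hubs contain at most a fraction $\sigma^2$ of the agents, and $\eta N'\ge1$. Therefore
$$D+\mathbb E|\bar\zeta-\mu|^2\le C\sigma^2(1+\mathbb E|\mu|^2). \tag{15}$$

For fixed $\mu$ and $w$, define
$$F(\mu)=\mathbb E_G\bar f,\qquad V_a(\mu)=\tfrac1N\sum_i\operatorname{Var}_Gf^i_a .$$
We suppress $w$ in this notation. The time-$t$ part $F_t$ depends only on $\mu_{<t}$ and $w_{<t}$. For almost every $w$, the function $F$ is finite and smooth. Indeed, $f$ is square-integrable in $G$ at $\mu=0$, and changing $\mu$ only shifts a Gaussian mean.

By (3), the Gaussians of any one group affect at most $\sigma^2N$ agents. Expand each $f^i_a$ in its orthogonal Hoeffding decomposition over groups. Each nonconstant component is nonzero for at most $\sigma^2N$ agents. Applying Cauchy–Schwarz to each component gives the variance drop inequality
$$\operatorname{Var}_G\bar f_a\le\sigma^2V_a.$$
Also $V_a\le\mathbb E_G\|\Pi f_a\|^2+\operatorname{Var}_G\bar f_a$. So (11) gives, for every adapted $\mu$,
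$$\mathbb EV_a(\mu)\le2\,\mathbb E\|\Pi f_a\|^2\le C\eta^{\chi_a}(1+\mathbb E|\mu|^2). \tag{16}$$
In particular, $\mathbb E|\bar f-F(\mu)|^2\le C\sigma^2(1+\mathbb E|\mu|^2)$. Combining this with (11), (12) and (15),
$$\mathbb E|F(\mu)|^2\le C(\sigma^2+\mathbb E|\mu|^2),\qquad \mathbb EZ(\mu,F(\mu))\le C\sigma(1+\mathbb E|\mu|^2). \tag{17}$$

**Step 2: $F$ is nearly $\kappa$-causal.** Let $b$ be an input at time $s$ that does not precede an output $a$ at time $t$. If $s\ge t$, then $\partial_bF_a=0$.

Suppose $s<t$. By (3) and causality of $\zeta\mapsto e$, the output $f^i_a$ depends on $G_{k,b}$ only for groups $k$ that meet $\mathcal C^i_{s,t}$. There are at most $d^{t-s}$ such groups. Differentiating the Gaussian density gives
$$\partial_b\,\mathbb E_Gf^i_a=\frac{\eta^{\chi_b/2}}{\sigma}\,\mathbb E_G\Big[(f^i_a-\mathbb E_Gf^i_a)\sum_kG_{k,b}\Big],$$
where the sum is over those of these groups that are not hubs. Hence
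$$|\partial_bF_a|^2\le\sigma^{-2}\eta^{\chi_b}d^{t-s}V_a .$$
Since $0<t-s\le\kappa(\chi_a+\chi_b)$, we have $\eta^{\chi_a+\chi_b}d^{t-s}\le\sigma^4$. So (16) gives
$$\mathbb E|\partial_bF_a(\mu)|^2\le C\sigma^2(1+\mathbb E|\mu|^2).$$

Let $\mu^a$ be $\mu$ with all inputs that do not precede $a$ set to zero, and define $\Phi_a(\mu)=F_a(\mu^a)$. For each $w$, the map $\Phi$ is $\kappa$-causal. The segment from $\mu^a$ to $\mu$ consists of adapted vectors. Integrating along it and using Cauchy–Schwarz gives the first bound below, and (17) gives the second:
$$\mathbb E|F(\mu)-\Phi(\mu)|\le C\sigma(1+\mathbb E|\mu|^2),\qquad \mathbb E|\Phi_a(\mu)|^2\le C(\sigma^2+\mathbb E|\mu^a|^2). \tag{18}$$

**Step 3: A bad input for $\Phi$.** For a deterministic input vector $\nu$, define
$$\mu=\nu+U\big(\Phi(\mu)-\mathbb E\Phi(\mu)\big),\qquad \Psi(\nu)=\mathbb E\Phi(\mu).$$
These equations are solved one coordinate at a time in shifted order. The same recursion shows that $\mu$ is adapted and that $\Psi$ is $\kappa$-causal. By (18), it also gives
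$$\mathbb E|\mu|^2+\mathbb E|\Phi(\mu)|^2\le C(\sigma^2+|\nu|^2).$$
In particular $|\Psi(0)|\le C\sigma$. Lemma 1, applied to $\Psi-\Psi(0)$, provides $\nu$ with $|\nu|\le C$ and
$$Z(\nu,\Psi(\nu))\ge\varepsilon_0-C\sigma. \tag{19}$$
Fix this $\nu$ and its $\mu$. The random path $(\mu,\Phi(\mu))$ has mean $(\nu,\Psi(\nu))$. By the definition of $U$, its disturbance is the deterministic vector $r^\circ=r(\nu,\Psi(\nu))$.

**Step 4: A bad input for $F$.** Let $\tau$ be the first $t$ with $|F_t(\mu)-\Phi_t(\mu)|>\sqrt\sigma$, or $\infty$ if there is none. The event $\{\tau\le t\}$ is determined by $w_{<t}$. By (18) and Markov's inequality, $\mathbb P(\tau<\infty)\le C\sqrt\sigma$.

Put $\mu'_s=\mu_s$ for $s<\tau$. For $s\ge\tau$, choose $\mu'_s$ so that the path $(\mu',F(\mu'))$ has $r_s=r^\circ_s$. This is possible because $r_s$ is linear in $(\zeta_{\le s},f_{\le s})$, with an invertible coefficient on $\zeta_s$.

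The vector $\mu'$ is adapted. Applying (17) to its truncations and inducting on time gives $\mathbb E|\mu'|^2+\mathbb E|F(\mu')|^2\le C$.

The path $(\mu',F(\mu'))$ always satisfies $|r-r^\circ|\le C\sqrt\sigma$. On $\{\tau=\infty\}$ it is within $C\sqrt\sigma$ of $(\mu,\Phi(\mu))$. By Cauchy–Schwarz on $\{\tau<\infty\}$, its mean is within $C\sigma^{1/4}$ of $(\nu,\Psi(\nu))$. Since $\bar q$ is convex, Jensen's inequality and (19) give
$$\mathbb EZ(\mu',F(\mu'))\ge\bar q\big(\mathbb E\mu',\mathbb EF(\mu')\big)-h\big(|r^\circ|+C\sqrt\sigma\big)^2\ge\varepsilon_0-C\sigma^{1/4}.$$
By (17), the left side is at most $C\sigma$. This is a contradiction for small $\sigma$.

Fix such a $\sigma$. Whenever $N'\ge\sigma^{-4}d^{T-1}$, every viable level then satisfies $\gamma^2>\gamma_*^2+\sigma^4d^{-\kappa^*}$. $\square$
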